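# Euclidean $k$-center in $\mathbb R^d$ at the optimal radius: a sharp bound on the number of balls for fixed $k$, under randomized ETH

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $P$ be a set of $n$ points in $\mathbb R^d$, with $d$ part of the input, and let $r^*$ be the smallest radius for which $k$ balls cover $P$. For fixed $k\ge2$, computing $r^*$ is NP-hard, and the known $(1+\varepsilon)$-approximations take time exponential in $1/\varepsilon$. We determine how many balls it takes to avoid this cost. With $\Phi$ the standard normal distribution function, let
$$\lambda_k=\max_{b\in\mathbb R}\Big(-\tfrac{b^2}{2}-\ln\Phi\big(\sqrt{k-1}-b\big)\Big).$$
For fixed $k\ge 2$ and $\delta>0$, we give a randomized polynomial-time algorithm that covers $P$ with $(1+\delta)\ln n/\lambda_k+O(1)$ balls of radius at most $r^*$.

Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $(1-\delta)\ln n/\lambda_k$ balls, even with radius $(1+n^{-\gamma})r^*$ for any fixed $\gamma>0$. For the 2-center problem the threshold is about $4.10\ln n$.

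## 1 Introduction

The *Euclidean $k$-center problem* is to cover a set $P\subset\mathbb R^d$ of $n$ points by $k$ balls of the smallest common radius $r^*$. For $k=1$ it is a convex program. In unbounded dimension it is NP-hard already for $k=2$, as shown by Megiddo [15]. Bădoiu et al. [3] used core-sets to obtain a $(1+\varepsilon)$-approximation, and Bădoiu and Clarkson [2] improved the running time to $k^{O(k/\varepsilon)}nd$. Kim and Schwarzwald [14] replaced core-sets by a descent that maintains approximate centers together with bounds on their distances to the optimal ones. All these algorithms guess the clusters of a number of points that grows with $1/\varepsilon$, so $1/\varepsilon$ ends up in the exponent.

The usual remedy for a hard covering problem is to allow more sets. The greedy algorithm finds $O(k\log n)$ balls of radius $r^*$, but it chooses among $n^{O(d)}$ candidates, or among $n^{O(1/\varepsilon)}$ candidates for radius $(1+\varepsilon)r^*$. The closest work we know is that of Gao et al. [9]. They compete in polynomial time with the volume of a union of $k$ balls, but they output ellipsoids and leave some points uncovered. They also prove hardness results for finding a single dense ball. To our knowledge, it was open whether polylogarithmically many balls of radius $r^*$ can be found in polynomial time for $k=2$, and also whether a constant number can.

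We show that for every fixed $k\geq2$ the answer is $\ln n/\lambda_k$ balls, up to a factor arbitrarily close to $1$. The algorithm (Theorem 2.1) is randomized, and the degree of its polynomial running time depends on $k$ and on that factor. The lower bound (Theorem 3.1) assumes randomized ETH. It applies also to $(1+\varepsilon)$-approximations running in time polynomial in $1/\varepsilon$. Together they give a geometric counterpart of Feige's $\ln n$ threshold for set cover [8], in which the optimum consists of only $k$ sets. The constants are as follows.

| $k$ | $2$ | $3$ | $4$ | $k\to\infty$ |
|---|---|---|---|---|
| $1/\lambda_k$ | $\approx4.10$ | $\approx10.1$ | $\approx20.9$ | $\sim\sqrt{2\pi k}\,e^{(k-1)/2}$ |

As in [14], our algorithm keeps a shrinking ball around each optimal center. It guesses eigenvectors of a semidefinite relaxation rather than clusters of points, and the balls then shrink geometrically. When no useful eigenvector exists, the relaxation can be rounded with Gaussian vectors. This alternative is in the spirit of global correlation rounding [5], and Gao et al. [9] also search along directions of high variance. Independent Gaussian centers would give about $5.79\ln n$ balls for $k=2$. We reach the threshold by correlating them like the vertices of a regular simplex.

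The lower bound starts from the hardness of finding a rank-one matrix in a subspace [1, 12]. From it we build point sets on which every choice of balls behaves like a Gaussian vector, down to exponentially small probabilities. The simplex then gives the best possible rate.

## 2 An algorithm for the Euclidean $k$-center problem

This section proves the upper bound. Input coordinates are rational.

▶ **Theorem 2.1.** *Fix $k\ge2$ and $\delta>0$. Given $n$ points $P\subset\mathbb R^d$, one can compute in expected polynomial time at most $(1+\delta)\ln n/\lambda_k+O(1)$ balls of radius at most $r^*$ that cover $P$. The additive constant and the degree of the polynomial depend only on $k$ and $\delta$.*

We write $B(c,r)$ for the closed ball with center $c$ and radius $r$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $g$ be a standard normal variable and $\varphi$ its density. For $t>0$ define
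$$\Lambda(t)=-\ln\min_b\mathbb E\big[e^{bg}\mathbf 1_{g\le t}\big]=\max_b\Big(-\tfrac{b^2}2-\ln\Phi(t-b)\Big),$$
so that $\lambda_k=\Lambda(\sqrt{k-1})$. For $a\in[0,1]$ let $t(a)=\sqrt{(1-a)/a}\in[0,\infty]$.

Suppose for now that a radius $r\ge r^*>0$ is given. Fix optimal centers $c_1^*,\dots,c_k^*$, each within distance $r$ of a point of $P$. Let $\theta>0$ be a small constant, chosen before Lemma 2.5, and put $\omega=\theta/(2k)$ and $\varepsilon=1/(16n^4)$.

A *state* consists of $k$ pairs $(m_j,s_j)$. It is *correct* if $|c_j^*-m_j|\le s_j$ for all $j$. Call $j$ *pinned* if $s_j\le\varepsilon r$, and *open* otherwise. Let $P'$ be the set of points of $P$ lying in no ball $B(m_j,(1+\varepsilon)r)$ with $j$ pinned. In a correct state, the open centers $c_j^*$ cover $P'$ with radius $r$.

For $p\in P'$ and open $j$, consider the affine function
$$G_{pj}(u)=|p-m_j|^2-r^2+(1-\theta)s_j^2-2s_j\langle p-m_j,u\rangle .$$
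It satisfies
$$|p-(m_j+s_ju)|^2-r^2=G_{pj}(u)+s_j^2\big(|u|^2-1+\theta\big).\tag{1}$$

We relax the unknown offset $(c_j^*-m_j)/s_j$ to a random vector $U_j$ with mean $\mu_j$ and second moment matrix $M_j$. The *program* of a state has variables $\mu_j$, $M_j$ and $a_{pj}\in[0,1]$, for open $j$ and $p\in P'$. It minimizes $\sum_j\|M_j\|_F^2$ subject to
$$M_j\succeq\mu_j\mu_j^T,\qquad \operatorname{tr}M_j\le1,\qquad \sum_j a_{pj}\ge1,\tag{2}$$
$$\mathbb E\,G_{pj}(U_j)\le\sqrt{(1-a_{pj})\,\mathbb E\,G_{pj}(U_j)^2}.\tag{3}$$
Both expectations are affine in $(\mu_j,M_j)$ and the geometric mean is concave, so the program is convex. Constraint (3) is Cantelli's inequality, with $a_{pj}$ in the role of the probability that center $j$ covers $p$. We use exact arithmetic for now and discuss precision in Section 2.1.

**Algorithm 1** SimplexCover

```
Input:  a point set P and a radius r
Output: a cover of P by balls of radius less than r, or failure

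S ← all states with m_1,…,m_k ∈ P and s_1 = … = s_k = r
while S is not empty do
    remove a state from S and solve its program
    if the program is feasible with optimum ≤ θ² then
        cover P' by repeated use of Lemma 2.5
        cover P \ P' by Lemma 2.6
        return these balls
    for each open j do
        C ← {m_j}
        if the program is feasible then
            for each e in an orthonormal eigenbasis of M_j
                       with eigenvalue ≥ ω² do
                add m_j + ω s_j e and m_j − ω s_j e to C
        for each m in C do
            add to S the state with (m_j, s_j) replaced by (m, (1 − ω²/2) s_j)
return failure
```

We first show that the search does not lose the optimal centers. We then describe the rounding, which works whether or not the final state is correct.

▶ **Lemma 2.2.** *If the algorithm processes a correct state and does not return, then it adds a correct state to $S$.*

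**Proof.** Let $u_j=(c_j^*-m_j)/s_j$, so $|u_j|\le1$. If $|u_j|^2<1-\theta$ for some open $j$, then $|u_j|\le1-\omega^2/2$, and keeping $m_j$ gives a correct state.

Otherwise, set $U_j=u_j$ and let $a_{pj}$ indicate whether $p\in B(c_j^*,r)$. By (1) this is feasible. Let $(M_j)$ be the matrices of an optimal solution. They form the point of minimum norm in a convex set containing $(u_ju_j^T)$. Hence
$$\sum_j u_j^TM_ju_j\ge\sum_j\|M_j\|_F^2>\theta^2 .$$
So some $j$ has $u_j^TM_ju_j>4\omega^2$. Eigenvalues below $\omega^2$ contribute at most $\omega^2$ to this quantity. Since $\operatorname{tr}M_j\le1$, one of the remaining eigenvectors $e$ has $\langle u_j,e\rangle^2>3\omega^2$. For one choice of sign,
$$|u_j\mp\omega e|^2\le1-2\omega|\langle u_j,e\rangle|+\omega^2<1-\omega^2\le(1-\omega^2/2)^2.\qquad◀$$

▶ **Lemma 2.3.** *The function $\Lambda$ is continuous and decreases from $\Lambda(0):=\infty$ to $\Lambda(\infty):=0$. It satisfies $\Lambda((1+\eta)t)\ge\Lambda(t)-\eta$ for $\eta>0$. The function $a\mapsto\Lambda(t(a))$ is increasing and convex.*

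**Proof.** For $t>0$, the function $b\mapsto\mathbb E[e^{bg}\mathbf 1_{g\le t}]$ is strictly convex and tends to infinity in both directions. Let $b=b(t)$ be its minimizer. Let $\nu_t$ be the distribution with density proportional to $e^{bx}\varphi(x)\mathbf 1_{x\le t}$. Stationarity says that $\nu_t$ has mean zero, or equivalently
$$b=\psi(t-b)>0,\qquad\text{where }\psi=\varphi/\Phi .$$
Since $\psi'(x)=-\psi(x)(x+\psi(x))$, we have $\psi'(t-b)=-bt$. The variance of $\nu_t$ is $1+\psi'(t-b)=1-bt$, so $b<1/t$. Differentiating in $t$ gives
$$\Lambda'(t)=-b\in(-1/t,0),\qquad b'=-\frac{bt}{1-bt}\le-bt .$$
The first formula yields monotonicity and the stated inequality. The limit at infinity follows from $0<\Lambda(t)\le-\ln\Phi(t-1/t)$. The limit at zero follows from $\mathbb E[e^{g/t}\mathbf 1_{g\le t}]\le e\,\varphi(0)\,t$.

With $a=1/(1+t^2)$ we get $d\Lambda/da=b(1+t^2)^2/(2t)$. The logarithmic derivative of this expression in $t$ is at most
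$$-t+\frac{4t}{1+t^2}-\frac1t=-\frac{(1-t^2)^2}{t(1+t^2)}\le0 .$$
As $t$ decreases with $a$, this proves convexity. ◀

Let $g_1,\dots,g_L$ be independent standard normal variables with average $\bar g$, and put
$$q_L(t)=\Pr[\,g_i-\bar g\le t\text{ for all }i\,].$$
This is the Gaussian measure of a regular simplex. Both of our theorems rest on its rate of decay.

▶ **Lemma 2.4.** *For $t>0$ we have $q_L(t)\le12(1+\sqrt L/t)\,e^{-L\Lambda(t)}$ and $\lim_{L\to\infty}q_L(t)^{1/L}=e^{-\Lambda(t)}$.*

**Proof.** Let $b=b(t)$. The average $\bar g$ is independent of the differences $g_i-\bar g$. If all differences are at most $t$ and $\bar g\le0$, then all $g_i\le t$. Therefore
$$q_L(t)\;\mathbb E\big[e^{bL\bar g}\mathbf 1_{\bar g\le0}\big]\le\mathbb E\prod_ie^{bg_i}\mathbf 1_{g_i\le t}=e^{-L\Lambda(t)}.$$
Restrict the expectation on the left to $-1/(1+b\sqrt L)\le\sqrt L\,\bar g\le0$. This shows that it is at least $\varphi(1)/(e(1+b\sqrt L))$. Since $b<1/t$, the upper bound follows.

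For the lower bound, take $0<t'<t$ and $0<\eta\le t-t'$. Changing the distribution of each $g_i$ to $\nu_{t'}$ gives
$$q_L(t)\ge\Pr[\text{all }g_i\le t',\ |\bar g|\le\eta]\ge e^{-L\Lambda(t')-Lb(t')\eta}\Pr_{\nu_{t'}}[\,|\bar g|\le\eta\,].$$
The last probability tends to $1$, because $\nu_{t'}$ has mean zero. Take $L$-th roots, and let $L\to\infty$, then $\eta\to0$, then $t'\to t$. ◀

We now fix the constants, in this order.

- Choose $\eta>0$ with $\lambda_k-4\eta\ge\lambda_k/(1+\delta)$.
- Choose $t_0>0$ with $\Lambda(t_0)=k\lambda_k$.
- Choose $L$ with $12(1+\sqrt L/t_0)\le e^{\eta L}$.
- Choose $\theta>0$ with $\sqrt\theta+(1+\eta)^{-1/2}\le\sqrt{1-2\theta}$ and $2kL\theta^2/\eta^2\le e^{-kL\lambda_k}$.

▶ **Lemma 2.5.** *From a feasible solution of value at most $\theta^2$, one can sample a batch of at most $kL$ balls of squared radius $(1-\theta\varepsilon^2)r^2$ such that each $p\in P'$ is left uncovered with probability at most $e^{-kL(\lambda_k-3\eta)}$.*

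**Proof.** Independently for each open $j$, draw $X_1,\dots,X_L$ independently from $N(0,M_j-\mu_j\mu_j^T)$, and let $\bar X$ be their average. Use the centers
$$m_j+s_jV_{ji},\qquad V_{ji}=\mu_j+\frac{X_i-\bar X}{1+\eta},\qquad i=1,\dots,L.$$

The covariance of $X_i-\bar X$ is at most $M_j$. So $|X_i-\bar X|^2$ has mean at most $1$ and variance at most $2\|M_j\|_F^2\le2\theta^2$. It exceeds $1+\eta$ with probability at most $2\theta^2/\eta^2$. Also $|\mu_j|^2\le\theta$. Thus, except with probability $e^{-kL\lambda_k}$, all $|V_{ji}|^2\le1-2\theta$. In that case (1) and $s_j>\varepsilon r$ show that $p$ is covered as soon as some $G_{pj}(V_{ji})\le0$.

Fix $p\in P'$. Put $a_{pj}=0$ for pinned $j$, and let $t_j=\max\{t(a_{pj}),t_0\}$. Then
$$\sum_{j=1}^k\Lambda(t_j)\ge k\lambda_k.\tag{4}$$
If some $t_j=t_0$, this holds by the choice of $t_0$. Otherwise it follows from $\sum_ja_{pj}\ge1$, the convexity in Lemma 2.3, and $t(1/k)=\sqrt{k-1}$.

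Suppose $a_{pj}>0$, and let $x$ and $\sigma^2$ be the mean and variance of $G_{pj}(U_j)$. Constraint (3) gives $x\le t(a_{pj})\sigma$. The values $G_{pj}(V_{ji})$ are jointly distributed as $x-\sigma(g_i-\bar g)/(1+\eta)$. If $\sigma=0$, none of them is positive. Otherwise, by Lemmas 2.3 and 2.4, all are positive with probability at most
$$q_L((1+\eta)t_j)\le e^{-L(\Lambda(t_j)-2\eta)}.$$
For $a_{pj}=0$ the right-hand side exceeds $1$. So we may multiply over all $j$ and apply (4). The point $p$ is uncovered with probability at most
$$e^{-kL(\lambda_k-2\eta)}+e^{-kL\lambda_k}\le e^{-kL(\lambda_k-3\eta)}.\qquad◀$$

The pinned balls are slightly too large, but each can be replaced by two smaller ones.

▶ **Lemma 2.6.** *A set $Q\subset B(m,(1+\varepsilon)r)$ of at most $n$ points can be covered, in expected polynomial time, by two balls of squared radius $(1-\varepsilon)r^2$.*

**Proof.** Let $\beta=1/(2n^2)$, so $\beta^2=4\varepsilon$. We may assume that $Q$ contains a point other than $m$. Choose a uniformly random unit vector $e$ in the span of $Q-m$, which has dimension at most $n$. Each $p\in Q$ violates $|\langle p-m,e\rangle|\ge\beta|p-m|$ with probability at most $\beta\sqrt n$. So with probability at least $1/2$ there is no violation.

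In that case, a point at distance $\rho$ from $m$ has squared distance at most $\rho^2-2\beta^2r\rho+\beta^2r^2$ from one of the centers $m\pm\beta re$. This expression is convex in $\rho$. It is at most $(1-\varepsilon)r^2$ both at $\rho=0$ and at $\rho=(1+\varepsilon)r$. ◀

**Proof of Theorem 2.1.** There are $n^k$ initial states. Each state has at most $k(1+2/\omega^2)$ successors, and the search has depth $O(k\omega^{-2}\log(1/\varepsilon))=O(\log n)$. Hence only polynomially many states occur. By Lemma 2.2, the algorithm does not fail when $r\ge r^*$.

When it returns, it draws $\lceil\ln(2n)/(kL(\lambda_k-4\eta))\rceil$ independent batches from Lemma 2.5. They cover $P'$ with probability at least $1/2$. If they do not, it discards them and draws again. Lemma 2.6 adds at most $2k$ balls. The total is at most $(1+\delta)\ln n/\lambda_k+O(1)$.

It remains to choose $r$. The algorithm of Gonzalez [10] determines $r^*$ within a factor of $2$, and solves the case $r^*=0$. Run SimplexCover on a geometric grid of radii with ratio $1+\theta\varepsilon^2/4$ that spans this range. Keep the returned cover of smallest radius. One grid value satisfies $r^*\le r\le(1+\theta\varepsilon^2/4)r^*$. For this value even $(1-\theta\varepsilon^2/2)r^2\le(r^*)^2$. ◀

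### 2.1 Numerical precision

Let $\xi$ be exponentially small in a sufficiently large polynomial of the input size. Loosen (3) and the last two constraints of (2) by $\xi$. If the original program is feasible, the loosened one contains a ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method [11] then finds a point of the loosened program whose matrices are within $\xi$ of its optimal ones. If it finds no point, we treat the program as infeasible. The inequalities in Lemma 2.2 have constant slack, which absorbs this error and that of approximate eigenvectors.

In Lemma 2.5, treat weights $a=a_{pj}<\sqrt\xi$ as zero. For the other weights, the function $x\mapsto x-\sqrt{(1-a)(x^2+\sigma^2)}$ has slope at least $a/2$. So the loosened constraint (3) gives $x\le t(a)\sigma+2\sqrt\xi$. These errors, and sampling with finitely many bits, add less than $\theta\varepsilon^2r^2/2$ to the squared radius and reduce the rate $\lambda_k-3\eta$ by less than $\eta$. The proof of Theorem 2.1 leaves room for both.

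## 3 A matching lower bound

Randomized ETH states that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables. By sparsification [13], it then has no such algorithm with running time $2^{o(N)}$ on formulas with $N$ clauses.

▶ **Theorem 3.1.** *Assume randomized ETH, and fix $k\ge2$ and $\delta,\gamma\in(0,1)$. No randomized polynomial-time algorithm can, for every sufficiently large $n$ and every $n$-point set $P\subset\mathbb R^d$ with $d$ part of the input, cover $P$ with probability at least $2/3$ by at most $(1-\delta)\ln n/\lambda_k$ balls of radius at most $(1+n^{-\gamma})r^*$.*

For points on a sphere, a ball acts as a halfspace. We first bound the Gaussian measure that $K$ halfspaces must leave uncovered. We then encode a formula as a space of polynomials. If the formula is satisfiable, $k$ of these polynomials suffice to cover everything. Otherwise, any $K$ of them obey almost the Gaussian bound.

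### 3.1 Gaussian polyhedra

The next lemma is an asymptotic form of the simplex conjecture for Gaussian maxima, a proof of which has been announced by Mulgund [16]. We claim no novelty for it. We give a short direct proof by doubling, a technique that Nakamura and Tsuji [17] used for Gaussian correlation inequalities.

We need Šidák's inequality [19]. If $Z$ is a centered Gaussian vector and $h_1,\dots,h_K\ge0$ are even functions that are nonincreasing on $[0,\infty)$, then $\mathbb E\prod_ih_i(Z_i)\ge\prod_i\mathbb E\,h_i(Z_i)$. The usual statement is for symmetric intervals, and this form follows by integrating over level sets.

▶ **Lemma 3.2.** *If $(Z_1,\dots,Z_K)$ is a centered Gaussian vector with variances at most $1$, and $t>0$, then $\Pr[\max_iZ_i\le t]\ge e^{-K\Lambda(t)}$.*

**Proof.** After dropping zero coordinates and scaling up the others, we may assume that all variances are $1$. Let $\pi>0$ be the probability in question. Define
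$$h_L(y)=q_L\big(t-y/\sqrt L\big)=\Pr\big[g_1,\dots,g_L\le t\ \big|\ \sqrt L\,\bar g=y\big].$$
Then $h_1=\mathbf 1_{(-\infty,t]}$. Each $h_L$ is log-concave, being a marginal of a log-concave function. Splitting $2L$ variables into two halves gives
$$h_{2L}(y)=\mathbb E\Big[h_L\Big(\tfrac{y+g}{\sqrt2}\Big)\,h_L\Big(\tfrac{y-g}{\sqrt2}\Big)\Big].$$
For fixed $y$, the integrand is even and log-concave in $g$, hence nonincreasing in $|g|$.

Let $Z'$ be an independent copy of $Z$. The vectors $(Z\pm Z')/\sqrt2$ are again independent copies of $Z$. Applying Šidák's inequality to $Z'$ for fixed $Z$ yields
$$\Big(\mathbb E\prod_ih_L(Z_i)\Big)^2=\mathbb E\prod_ih_L\Big(\tfrac{Z_i+Z_i'}{\sqrt2}\Big)h_L\Big(\tfrac{Z_i-Z_i'}{\sqrt2}\Big)\ge\mathbb E\prod_ih_{2L}(Z_i).$$
By induction, for every power of two $L$,
$$\pi^L\ge\mathbb E\prod_ih_L(Z_i)\ge\pi\cdot q_L\big(t-t/\sqrt L\big)^K.$$
Take $L$-th roots and let $L\to\infty$. Lemma 2.4 gives $\pi\ge e^{-K\Lambda(t')}$ for every $0<t'<t$, and $\Lambda$ is continuous. ◀

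### 3.2 A space of polynomials

Our starting point is the following known result. We state it for subspaces of real matrices, as in [4].

▶ **Proposition 3.3** (Aaronson et al. [1], Harrow and Montanaro [12])**.** *From a 3-CNF formula with $N$ clauses, one can compute in time $2^{\sqrt N\operatorname{polylog}N}$ a rational basis of a subspace $W\subset\mathbb R^{\ell\times\ell}$, where $\ell\le2^{\sqrt N\operatorname{polylog}N}$, with the following properties.*

1. *If the formula is satisfiable, then $uu^T\in W$ for some unit vector $u\in\mathbb R^\ell$.*
2. *Otherwise, every $A\in W$ has operator norm at most $\zeta\|A\|_F$, where $\zeta=N^{-\log N}$.*

This form is obtained from the cited papers as follows. The protocol of [1] has perfect completeness and constant soundness. It uses $\sqrt N\operatorname{polylog}N$ unentangled proofs of $O(\log N)$ qubits, and the honest proofs are copies of one real vector. Lemmas 6 and 7 of [12], with $O(\log^2N)$ repetitions, turn it into a protocol with two proofs and soundness $\zeta^2$. The two honest proofs are equal and real.

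The acceptance operator $0\preceq Q\preceq I$ is a rational matrix, as the tests consist of swap tests and rational projections. The only large random choice is a matching. An entry of $Q$ depends only on the partners of the indices occurring in that entry, so $Q$ can be computed within the stated time. Take $W=\ker(I-Q)$. The projection onto $W$ is at most $Q$, which gives property 2.

Now let $X$ be a standard Gaussian vector in $\mathbb R^\ell$, and write $\|f\|_s=(\mathbb E|f(X)|^s)^{1/s}$. Let $I_q$ be the linear map from symmetric tensors of order $q$ to polynomials that satisfies $I_q(u^{\otimes q})(x)=\mathrm{He}_q(\langle u,x\rangle)$ for unit vectors $u$. Here $\mathrm{He}_q$ is the monic Hermite polynomial. We use four standard facts [18, Chapter 2], for orders $p,q\ge1$.

- **(F1)** $I_q(T)$ has mean zero and variance $q!\,\|T\|_F^2$. Different orders are orthogonal.
- **(F2)** $\mathbb E[I_q(T)F]=\frac1q\mathbb E\langle\nabla I_q(T),\nabla F\rangle$ for smooth $F$ whose gradient has polynomial growth.
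- **(F3)** $\langle\nabla I_p(S),\nabla I_q(T)\rangle$ is a linear combination of the polynomials $I_{p+q-2i}(\operatorname{sym}(S\otimes_iT))$ for $1\le i\le\min(p,q)$. The coefficients depend only on $p,q,i$. Here $\otimes_i$ contracts $i$ pairs of indices, and $I_0(c)=c$.
- **(F4)** A polynomial $f$ of degree at most $D$ satisfies $\|f\|_s\le s^{D/2}\|f\|_2$ for $s\ge2$.

Let $W_q$ be the space of symmetric tensors of order $q$ all of whose matrix slices lie in $W$. A slice is obtained by fixing all but two indices. Define
$$\mathcal F_D=I_2(W_2)\oplus\dots\oplus I_D(W_D).$$

▶ **Lemma 3.4.** *For every $\tau<\sqrt{k-1}$ there is a $D=D(k,\tau)$ with the following property. If $uu^T\in W$ for a unit vector $u$, then there are $f_1,\dots,f_k\in\mathcal F_D$ with $\|f_j\|_2=1$ and $\max_jf_j(x)\ge\tau$ for all $x\in\mathbb R^\ell$.*

**Proof.** Partition $\mathbb R$ into sets $A_1,\dots,A_k$, each symmetric about $0$ and of Gaussian measure $1/k$. Polynomials are dense in $L^{8k}$ of the Gaussian measure. So there are even polynomials $y_j$ arbitrarily close to $\mathbf 1_{A_j}$ in that norm. For fixed $\beta\in(0,1)$ put
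$$Y_j=y_j^2+\beta^{-2k}\prod_{i=1}^k(1-y_i^2)^2 .$$
At every point, either some $y_j^2\ge1-\beta$ or the second term exceeds $1$. Hence $\max_jY_j\ge1-\beta$ everywhere.

Since $\prod_i(1-\mathbf 1_{A_i})=0$, Hölder's inequality shows that $Y_j\to\mathbf 1_{A_j}$ in $L^2$ as the approximations improve. So the mean of $Y_j$ tends to $1/k$ and its standard deviation tends to $\sqrt{k-1}/k$. Let $F_j$ be $Y_j$ normalized to mean $0$ and variance $1$. For small $\beta$ and good enough approximations, $\max_jF_j\ge\tau$ everywhere.

Each $F_j$ is even and has mean zero, so it is a combination of the $\mathrm{He}_q$ with $2\le q\le D$, for some $D=D(k,\tau)$. As $u^{\otimes q}\in W_q$, we can take $f_j(x)=F_j(\langle u,x\rangle)$. ◀

In the unsatisfiable case, the elements of $\mathcal F_D$ are eigenregular in the sense of De and Servedio [7], who prove a central limit theorem for such polynomials. Its additive error is too large for us, because the probabilities that matter here are exponentially small in $K$. We use Gaussian interpolation, as in [7, 18], but control the $K$-th root of the probability.

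▶ **Lemma 3.5.** *Fix $D$ and $0<\tau<\tau'$. Suppose that $W$ has property 2 of Proposition 3.3. Then for all $K\ge2$ and all $f_1,\dots,f_K\in\mathcal F_D$ with $\|f_i\|_2\le1$,*
$$\Pr\big[\max_if_i(X)<\tau'\big]^{1/K}\ge e^{-\Lambda(\tau)}-O(K^{D+2}\zeta).$$
*The implied constant depends only on $D,\tau,\tau'$.*

**Proof.** Let $S\in W_p$ and $1\le i<p$. We claim that $S$, viewed as a matrix with $i$ row indices and $p-i$ column indices, has operator norm at most $\zeta\|S\|_F$. Split one index off each of two unit tensors of orders $i$ and $p-i$, writing them as $\sum_\alpha x_\alpha\otimes e_\alpha$ and $\sum_\beta y_\beta\otimes e_\beta$ with $x_\alpha,y_\beta\in\mathbb R^\ell$. The slices $S_{\alpha\beta}$ lie in $W$. By Cauchy–Schwarz,
$$\sum_{\alpha,\beta}x_\alpha^TS_{\alpha\beta}\,y_\beta\le\zeta\sum_{\alpha,\beta}\|S_{\alpha\beta}\|_F\,|x_\alpha|\,|y_\beta|\le\zeta\|S\|_F,$$
which proves the claim. Consequently, for $S\in W_p$, $T\in W_q$ and $i\ge1$,
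$$\|S\otimes_iT\|_F\le\zeta\|S\|_F\|T\|_F\qquad\text{unless }i=p=q.\tag{5}$$

Let $\tilde f_i$ be $f_i$ with its component of order $q$ divided by $q$, for each $q$. Put
$$\Delta_{ij}=\langle\nabla\tilde f_i,\nabla f_j\rangle-\mathbb E[f_if_j].$$
By (F2), $\Delta_{ij}$ has mean zero. The exceptional case in (5) is exactly the constant term in (F3). So (F1), (F3) and (5) give $\|\Delta_{ij}\|_2=O(\zeta)$. The degree of $\Delta_{ij}$ is at most $2D-2$, and (F4) gives
$$\|\Delta_{ij}\|_K=O(K^{D-1}\zeta).\tag{6}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\tau]$ and $0$ on $[\tau',\infty)$. Let $H(z)=\prod_{i=1}^K\chi(z_i)^{2K}$. Direct differentiation shows that
$$|\partial_i\partial_jH|\le O(K^2)\,H^{1-1/K}.\tag{7}$$

Let $Z$ be a centered Gaussian vector, independent of $X$, with the same covariance as $f=(f_1(X),\dots,f_K(X))$. Put $Z^s=\sqrt s\,f+\sqrt{1-s}\,Z$ and $\Psi(s)=\mathbb E\,H(Z^s)$. Differentiate in $s$, and apply (F2) to the terms with $f_i$ and ordinary Gaussian integration by parts to the terms with $Z_i$. For $0<s<1$ this gives
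$$\Psi'(s)=\frac12\sum_{i,j}\mathbb E\big[\partial_i\partial_jH(Z^s)\,\Delta_{ij}\big].$$
By (6), (7) and Hölder's inequality,
$$|\Psi'(s)|\le O(K^{D+3}\zeta)\,\Psi(s)^{1-1/K}.$$
Thus, for every $\xi>0$, the derivative of $(\Psi+\xi)^{1/K}$ is $O(K^{D+2}\zeta)$. Integrating and letting $\xi\to0$ gives
$$\Psi(1)^{1/K}\ge\Psi(0)^{1/K}-O(K^{D+2}\zeta).$$
Finally, $\Psi(1)\le\Pr[\max_if_i(X)<\tau']$, and $\Psi(0)\ge e^{-K\Lambda(\tau)}$ by Lemma 3.2. ◀

### 3.3 The point set

**Proof of Theorem 3.1.** Choose constants
$$0<\tau_1<\tau_2<\tau_3<\tau_4<\sqrt{k-1}\qquad\text{with}\qquad\Lambda(\tau_1)<(1+\delta/2)\lambda_k,$$
and let $D=D(k,\tau_4)$ be as in Lemma 3.4. Given a formula with $N$ clauses, compute $W$ and put $K=\lceil N^{2/3}\rceil$. Then $\ell=e^{o(K)}$ and $K^{D+2}\zeta=o(1)$. We assume that $N$ is large.

*Construction.* Compute an orthonormal basis of $\mathcal F_D$, and let $v(x)$ be the vector of values of the basis polynomials at $x$. The elements of $\mathcal F_D$ of norm at most $1$ are the functions $\langle w,v(\cdot)\rangle$ with $|w|\le1$. The dimension of $\mathcal F_D$ is at most $h=D\ell^D$.

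Let $\pi=e^{-(1+\delta/2)\lambda_kK}$. The sets $\{x:\max_{i\le K}f_i(x)<\tau_2\}$ with $f_i\in\mathcal F_D$ are preimages under $v$ of intersections of $K$ halfspaces. So they have VC-dimension $O(hK\log K)=e^{o(K)}$ [6]. We draw a set $\mathcal X$ of $e^{o(K)}/\pi$ independent copies of $X$, and at least $1/\pi$ of them. By the $\varepsilon$-net theorem [6], the size can be chosen so that, with probability at least $0.99$, $\mathcal X$ meets every such set of measure at least $\pi$.

Put $R^2=Kh(2K)^D$. By (F4), $\big\||v|^2\big\|_K\le h(2K)^D$. Markov's inequality gives $\Pr[\,|v(X)|>R\,]\le K^{-K}$. Hence, with probability $1-o(1)$, we have $|v(x)|\le R$ for all $x\in\mathcal X$. Assume that both events hold.

Let $J=\lfloor KR^2/(\tau_3-\tau_2)^2\rfloor+1$, and add $J$ coordinates with unit vectors $e_1,\dots,e_J$. Define
$$P=\Big\{\big(v(x),\ \sqrt{R^2-|v(x)|^2}\;e_j\big)\ :\ x\in\mathcal X,\ 1\le j\le J\Big\}.$$
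All these points have norm $R$. Their number $n=J|\mathcal X|$, counted with multiplicity, satisfies
$$e^{\lambda_kK}\le n\le e^{(1+\delta)\lambda_kK}.$$
In particular, $R=n^{o(1)}$ and $(1-\delta)\ln n/\lambda_k\le K$. Write $\rho_i=\sqrt{R^2-\tau_i^2}$, so that $\rho_4<\rho_3$.

*Satisfiable formulas.* By Lemma 3.4 there are unit vectors $w_1,\dots,w_k$, zero in the added coordinates, such that each $p\in P$ has $\langle w_i,p\rangle\ge\tau_4$ for some $i$. Then $|p-\tau_4w_i|^2\le R^2-\tau_4^2$. So $k$ balls of radius $\rho_4$ cover $P$.

*Unsatisfiable formulas.* Consider any $K$ balls $B(c_i,\rho_3)$. A ball centered at the origin misses $P$, so we may assume $c_i\ne0$. Put $w_i=c_i/|c_i|$. If $p\in P\cap B(c_i,\rho_3)$, then
$$2\langle c_i,p\rangle\ge|c_i|^2+\tau_3^2\ge2\tau_3|c_i|,$$
so $\langle w_i,p\rangle\ge\tau_3$.

Each $w_i$ has at most $R^2/(\tau_3-\tau_2)^2$ coordinates of absolute value greater than $(\tau_3-\tau_2)/R$. By the choice of $J$, some added coordinate $j$ is that large in none of the $w_i$. Let $f_i\in\mathcal F_D$ be the polynomial given by the original coordinates of $w_i$, so $\|f_i\|_2\le1$. If the point indexed by $(x,j)$ lies in the $i$-th ball, then $f_i(x)\ge\tau_2$.

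By Lemma 3.5, the set $\{x:\max_if_i(x)<\tau_2\}$ has measure at least $(e^{-\Lambda(\tau_1)}-o(1))^K\ge\pi$. It therefore contains some $x\in\mathcal X$. The point indexed by $(x,j)$ lies in none of the balls.

*Deciding the formula.* Replace the points by distinct rational points, moving each by at most $1/n$. Since $\rho_3-\rho_4\ge(\tau_4^2-\tau_3^2)/(2R)$ and $R=n^{o(1)}$, we have
$$(1+n^{-\gamma})(\rho_4+1/n)\le\rho_3-1/n .$$
Run the supposed algorithm a constant number of times. Accept if some run returns at most $K$ balls of radius at most $\rho_3-1/n$ that cover the points. By the two cases above, this decides satisfiability with bounded error. The total time is $2^{O(N^{2/3})}$, which contradicts randomized ETH. ◀

## 4 Conclusion

For fixed $k\ge2$ and $\delta>0$, the optimal $k$-center radius can be attained in any dimension, in randomized polynomial time, with $(1+\delta)\ln n/\lambda_k+O(1)$ balls. Under randomized ETH the leading constant cannot be improved. Taking $\varepsilon=n^{-1/2}$ in Theorem 3.1 shows that the same threshold governs $(1+\varepsilon)$-approximations whose running time is polynomial in $1/\varepsilon$.

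The degree of our polynomial grows quickly with $k$ and $1/\delta$, so the algorithm is not meant to be practical. It remains open whether the threshold can be reached in near-linear time, and whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.

## References

1. S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory of Computing*, 5:1–42, 2009.
2. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. SODA*, pages 801–802, 2003.
3. M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, pages 250–257, 2002.
4. B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. STOC*, 2017.
5. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.
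6. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
7. A. De and R. A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. STOC*, 2014. arXiv:1311.7178.
8. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
9. C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.
10. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
11. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60(1), 2013. Lemma numbers refer to arXiv:1001.0017.
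13. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
14. S.-S. Kim and B. Schwarzwald. A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb R^d$. In *36th European Workshop on Computational Geometry*, 2020.
15. N. Megiddo. On the complexity of some geometric problems in unbounded dimension. *Journal of Symbolic Computation*, 10(3):327–334, 1990.
16. A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. Preprint, 2026.
17. S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint, 2025.
18. I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus: From Stein's Method to Universality*. Cambridge University Press, 2012.
19. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.
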